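# Exactly Fresh Test-Time Alignment from a Shared Response Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared response pool lets a language model system generate candidates once and reweight them for preferences revealed later. Existing guarantees for this protocol control the expectations of a few criteria. Users, however, receive individual responses, and responses taken from one pool are dependent. This paper asks how large the pool must be for the whole sequence of served responses to have exactly the law of fresh draws from the requested targets. We answer the question up to a universal constant for every proposal $q$ and every request sequence $\pi_1,\dots,\pi_Q$. The answer is the *depletion coefficient*
$$D=\max_A\frac{\sum_t\log(1/\pi_t(A))}{\log(1/q(A))}.$$
A server that knows all requests in advance needs at least $D$ responses. Our algorithm FRESHPOOL needs $13D$, sees the requests one at a time, allows them to depend on earlier responses, and has zero error. Hence knowing future preferences saves at most a factor of 13, and we show that it can save a factor of $4/3$. FRESHPOOL is importance resampling without replacement, with each weight corrected by a factor between $3/4$ and $3/2$. Without the correction it uses only unnormalized weights, and after every history its output probabilities are within a factor $e^{\pm5D/M}$ of the target, where $M\ge13D$ is the pool size.

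## 1 Introduction

In the *post-generation preference revelation* protocol of Anonymous (2027), a system draws $M$ responses to a prompt before it knows the user's preference. It later serves each request by reweighting those responses. Their algorithm POOLALIGN approximates the target expectation of finitely many criteria, uniformly over preferences, with a pool size that does not depend on the number $Q$ of requests.

This guarantee does not describe the joint law of what users receive. If stored responses are reused, users see duplicates. If each is served only once, early requests remove the responses that they favor and bias the pool left for later ones. In both cases, what one user receives can depend on the requests and responses of others. This matters when a user regenerates an answer, when answers are combined by voting, or when a serving log is treated as independent data. We therefore ask: **how large must a shared pool be for its use to be undetectable from the served responses?**

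Two difficulties arise. First, exactness concerns all histories, including very unlikely ones. Each served response carries information about the remaining pool, and this information accumulates. Second, the server must give responses away without knowing which ones will be needed later. A private block for each request removes both difficulties, but it can inflate the pool by a factor of order $Q$.

FRESHPOOL offers every unused response to every request. The conditional law of the unused pool then has an explicit form. Our main technical result says that, after *any* history, each unused response has a marginal law within a constant factor of the proposal. A bounded correction of the importance weights then makes the next response exact. The proofs are in the Appendix.

Our contributions are the following.

- We formulate fresh service from a shared pool and identify the coefficient $D$ that governs its cost. Every server needs $M\ge D$, and FRESHPOOL is exact online once $M\ge13D$. The optimal online-to-offline ratio lies in $[4/3,13]$.
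- We prove that uncorrected resampling without replacement has pointwise relative error $O(D/M)$ after every history. For constant relative error, this simple rule is optimal up to a constant on every instance.
- Given quotas on the preferences, $O(1+B/\beta)$ generated responses per request suffice, where $B$ is the score range and $\beta$ is the regularization weight. This order is tight, whereas private blocks can require $e^{\Omega(B/\beta)}$ responses per request.

## 2 Related Work

**Shared pools and importance resampling.** Anonymous (2027) bounds the pool size through the second moment $\Gamma_2$ of the target-to-proposal ratio, and shows that $N$ separated preferences force $\Gamma_2$ to be of order $N$. Sampling-importance resampling goes back to Rubin (1988). Skare et al. (2003) study its pointwise error for one target, with and without replacement. Block & Polyanskiy (2023) study the pool size needed for one approximate draw under an $f$-divergence constraint.

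**Exact selection for one request.** For $Q=1$, exact selection is possible if and only if $\pi(A)\ge q(A)^M$ for all $A$. This is a form of the theorem of Border (1991). It reappears in multi-draft speculative decoding, for two drafts in Khisti et al. (2025) and for general $M$ in Hu et al. (2025). Our coefficient reduces to this criterion when $Q=1$. Thomas & Pal (2025) fit softmax selection weights for the same one-request problem.

**Embedding an adaptive sequence in independent samples.** Two couplings are closest to our result. Haghtalab et al. (2021) use a private block of $k$ draws for each of $Q$ adaptively chosen targets. If all density ratios are at most $\Gamma_\infty$, their coupling fails with probability at most $Q(1-1/\Gamma_\infty)^k$. The soft local times of Popov & Teixeira (2015) take all outputs from one Poisson process, so their cost already reflects the sum of the target densities. That process is infinite, however, and the exponential clocks used to explore it are unbounded. Truncating it to a finite pool introduces a positive failure probability.

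In contrast, our pool has a fixed size, our coupling never fails, and its cost is within a constant of the best possible for each request sequence.

## 3 Problem Formulation

### 3.1 Target Policies and the Shared Pool

Pools are separate across prompts, so we fix one prompt. The response space $\mathcal Y$ is finite with $|\mathcal Y|\ge2$, as it is for responses of bounded length. No constant below depends on its size. The reference policy $\pi_0$ and the proposal $q$ have full support. A preference $\theta$ has a real-valued score $s_\theta$ and the target
$$\pi^\star_\theta(y)\propto\pi_0(y)\exp(s_\theta(y)/\beta).$$
Every distribution with full support is of this form. For the $t$-th request, write $\pi_t:=\pi^\star_{\theta_t}$ and $U_t:=\pi_t/q$.

For a distribution $p$ and a function $g$, let $p(g):=\sum_yp(y)g(y)$. For a tuple $R=(R_1,\dots,R_n)$ of responses, let $g[R]:=\sum_ig(R_i)$.

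### 3.2 Fresh Service

The system draws $Y_1,\dots,Y_M$ i.i.d. from $q$. It must answer request $t$ with some $X_t\in\{Y_1,\dots,Y_M\}$. The information order is
$$Y_{1:M}\longrightarrow\pi_1\longrightarrow X_1\longrightarrow\pi_2\longrightarrow X_2\longrightarrow\cdots.$$
Users do not see the pool. They may choose $\pi_t$ using $X_1,\dots,X_{t-1}$ and their own independent randomness. Let $\mathcal H_t:=(\pi_{1:t},X_{1:t-1})$ be the history. Service is **$\epsilon$-fresh** if, for every $t$, every possible history and every $y$,
$$e^{-\epsilon}\pi_t(y)\le\mathbb P(X_t=y\mid\mathcal H_t)\le e^{\epsilon}\pi_t(y).\tag{1}$$
It is **exact** if $\epsilon=0$. For a fixed request sequence, exactness means that $(X_1,\dots,X_Q)\sim\pi_1\otimes\cdots\otimes\pi_Q$.

An *online* server chooses $X_t$ without knowing later requests or their number. An *offline* server is given a fixed sequence $\pi_{1:Q}$ in advance. Let $M_{\rm off}(\pi_{1:Q})$ be the smallest pool size for which an exact offline server exists. Servers may be randomized and may serve a stored response repeatedly, although our algorithm never does the latter.

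### 3.3 Depletion Coefficient

If the whole pool lies in a set $A$, then so does every served response. Exact service therefore requires $q(A)^M\le\prod_t\pi_t(A)$. This motivates the *depletion coefficient*
$$D(\pi_{1:Q}):=\max_{\varnothing\ne A\subsetneq\mathcal Y}\frac{\sum_{t=1}^Q\log(1/\pi_t(A))}{\log(1/q(A))}.\tag{2}$$
It does not depend on the order of the requests, and it increases when a request is added. We compare it with the *peak load*
$$\Lambda:=\max_y\sum_{t=1}^QU_t(y).$$

**Proposition 1 (Depletion and load).** *We have $Q\le\Lambda\le D$. If $\pi_t\ge e^{-b}q$ for all $t$, then $D\le(1+b)\Lambda$.*

The quantity $\Lambda/Q$ is the density-ratio envelope of the *average* target. It can equal one even when every individual target is poorly covered.

## 4 FRESHPOOL: Fresh Responses from a Shared Pool

### 4.1 Resampling without Replacement

At request $t$, there are $n=M-t+1$ unused responses. FRESHPOOL picks one with probability proportional to a positive weight $w_t$, serves it, and deletes it. The weight has the form $w_t=c_tU_t$. The correction $c_t:\mathcal Y\to(0,\infty)$ depends only on $\mathcal H_t$.

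The *plain* version takes $c_t\equiv1$. Normalizing constants cancel, so this version needs only the values of $\pi_0e^{s_{\theta_t}/\beta}/q$ on the pool.

### 4.2 Weight Calibration

The *calibrated* version chooses $c_t$ to cancel the bias. Fix the history and a candidate correction $c$, and set $w_t=cU_t$. Define the offsets $a_s:=\sum_{k=s}^{t-1}w_s(X_k)$, so that $a_t=0$. Define a distribution on $\mathcal Y^n$ and its marginal density by
$$\nu_c(R)\propto q^{\otimes n}(R)\prod_{s=1}^t\frac1{a_s+w_s[R]},\qquad r_c(y):=\frac{\nu_c(R_1=y)}{q(y)}.\tag{3}$$
Lemma 9 shows that the next response then has the law
$$\mathbb P(X_t=y\mid\mathcal H_t)\propto\pi_t(y)\,c(y)\,r_c(y).\tag{4}$$
It is therefore enough to solve $c\,r_c\equiv1$.

### 4.3 The FRESHPOOL Procedure

> **Algorithm 1** FRESHPOOL
>
> **Require:** proposal $q$, pool size $M$.
>
> 1. Draw $Y_1,\dots,Y_M$ i.i.d. from $q$, and set $I\leftarrow[M]$.
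> 2. For each request $\pi_t$:
>    - *Plain:* set $c_t\equiv1$. *Calibrated:* choose $c_t\in[3/4,3/2]^{\mathcal Y}$ with $c_tr_{c_t}\equiv1$, using a fixed rule if there are several solutions.
>    - Draw $i\in I$ with probability proportional to $c_t(Y_i)U_t(Y_i)$.
>    - Serve $X_t=Y_i$ and remove $i$ from $I$.

Calibration uses the full distributions $q$ and $\pi_{1:t}$. We prove that a solution exists, but we do not claim that it can be computed efficiently for a language model. The plain version costs $O(M)$ weight evaluations per request.

## 5 Theoretical Guarantees

### 5.1 Online Guarantee and Pool Size

**Theorem 2 (Freshness of FRESHPOOL).** *Let the requests be chosen adaptively. Consider any time $t$ and any history with $M\ge13D_t$, where $D_t:=D(\pi_{1:t})$.*

*(i) The calibrated version is well defined up to time $t$, and $\mathbb P(X_t=y\mid\mathcal H_t)=\pi_t(y)$ for all $y$.*

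*(ii) The plain version satisfies (1) at time $t$ with $\epsilon=5D_t/M$.*

The condition involves only the requests made so far. It places no entropy or Lipschitz restriction on the preference family. Proposition 1 turns it into an explicit budget.

**Corollary 3 (Pool size under quotas).** *Suppose that each of $s_{\theta_1},\dots,s_{\theta_N}$ has range at most $B$, and that $\theta_\ell$ is requested at most $T_\ell$ times. Put $T=\sum_\ell T_\ell$ and $q=T^{-1}\sum_\ell T_\ell\pi^\star_{\theta_\ell}$. Then calibrated FRESHPOOL is exact for every adaptive order of requests, provided that*
$$M\ge13\,(1+2B/\beta)\,T.$$

**Remark (the price of a shared pool).** For separated preferences, every proposal has $\Gamma_2$ and $\Gamma_\infty$ of order at least $N$. The coupling of Haghtalab et al. (2021) pays the envelope once per request. Neither coefficient multiplies $T$ in Corollary 3, because a response that is useless for one preference remains available for another.

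### 5.2 Pool Size Lower Bound

**Theorem 4 (Lower bound).** *Every $\epsilon$-fresh server for a fixed sequence $\pi_{1:Q}$, online or offline, requires $M\ge e^{-2\epsilon}D(\pi_{1:Q})$.*

Together with Theorem 2 and the monotonicity of $D$, this answers the question of the paper.

**Corollary 5 (Instance optimality).** *For every proposal and every request sequence,*
$$D\le M_{\rm off}\le\lceil13D\rceil.$$
*For every integer $m$, a single online server with $13m$ responses is exact on all sequences that can be served exactly offline with $m$ responses.*

Likewise, for fixed $\epsilon\in(0,1]$, the plain version is $\epsilon$-fresh with a pool size within a factor $O(1/\epsilon)$ of the offline optimum.

**Remark (total variation over many prompts).** The lower bound also governs approximate service of many prompts. Suppose $M<D$, and choose $A$ with $\Delta:=q(A)^M-\prod_t\pi_t(A)>0$. Take $P$ copies of the instance with independent pools, and consider the fraction of prompts whose served responses all lie in $A$. This is at least the fraction whose pools lie in $A$. Hoeffding's inequality, applied to the pools and to fresh draws, shows that the serving log is at total variation distance at least $1-2e^{-P\Delta^2/2}$ from a fresh log. Thus the distance tends to one as $P\to\infty$ if $M<D$, and it can be zero for all $P$ if $M\ge13D$. Detection may require $P$ to be exponentially large in $M$.

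### 5.3 The Cost of Private Blocks and of Unknown Requests

The next instance is the near-separated family of Anonymous (2027, Proposition 28). A *private-block server* assigns disjoint sets of pool positions to the requests without looking at the pool, and serves each request from its own set.

**Proposition 6 (Separated preferences).** *Let $\mathcal Y=[N]$ with $N\ge2$, let $\pi_0$ be uniform, and let $s_\ell(y)=B\mathbf 1\{y=\ell\}$ with $b:=B/\beta\ge2\log N$. Request each preference once. For every proposal, exact service requires $M\ge bN/4$, and exact private-block service requires $M\ge b(N-1)^2/4$. With $q=\pi_0$, calibrated FRESHPOOL is exact for $M\ge13(1+b)N$.*

So the factor $B/\beta$ in Corollary 3 is necessary in general. For $N=\lfloor e^{b/2}\rfloor$, sharing reduces the cost per request from exponential in $b$ to linear in $b$. Finally, not knowing future requests has a real cost.

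**Proposition 7 (Online service is strictly harder).** *There are a proposal on four responses and three sequences of two requests such that each sequence has $M_{\rm off}\le3$, but no online server with $M\le3$ is exact on all three. Hence the factor 13 in the second statement of Corollary 5 cannot be replaced by a factor below $4/3$.*

## 6 Conclusion

A finite shared pool can reproduce fresh generation exactly, even for adaptively chosen preferences. Up to a factor of 13, the only obstruction is that the entire pool may fall in a set that fresh responses would tend to leave. We leave open the best constant, an efficient exact calibration, and the instance-optimal pool size for a single prompt when a fixed total variation error is allowed.

## A Proofs of the Main and Supporting Results

**Proof organization.** Section A.1 extends the inequality defining $D$ from sets to functions. Section A.2 computes the conditional law of the unused pool. Section A.3 proves the stability lemma, which is the main step, and Section A.4 deduces the upper bounds. Section A.5 proves the lower bounds.

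### A.1 Properties of the Depletion Coefficient

**Lemma 8 (From sets to functions).** *Let $D=D(\pi_{1:t})$. Then $D\ge t$, and*
$$\prod_{s=1}^t\pi_s(z)\ge q(z)^D\qquad\text{for all }z\in[0,1]^{\mathcal Y}.\tag{5}$$

*Proof.* Taking $A=\{y\}$ in (2) gives $\sum_s\log(1/\pi_s(y))\le D\log(1/q(y))$. Average this over $y\sim q$. Each cross-entropy on the left is at least the entropy of $q$, which is positive. Hence $t\le D$.

The function $z\mapsto\prod_s\pi_s(z)^{1/D}$ is a weighted geometric mean of $t$ nonnegative linear functions and the constant $1$, which has weight $1-t/D\ge0$. It is therefore concave on the cube. It is at least the linear function $q(z)$ at every vertex $z=\mathbf 1_A$: this is (2) for proper nonempty $A$, and it is trivial for $A=\varnothing$ and $A=\mathcal Y$. The inequality extends to the whole cube by concavity. ∎

*Proof of Proposition 1.* Since $q(\sum_tU_t)=Q$, we have $\Lambda\ge Q$. Apply (5) to $z=1-\xi\mathbf 1_{\{y\}}$ and let $\xi\downarrow0$. This gives $\sum_t\pi_t(y)\le Dq(y)$, so $\Lambda\le D$.

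For the upper bound, define for $x>0$
$$\chi(x):=\frac{x}{1-e^{-x}}=x+\frac{x}{e^x-1}.$$
This function is increasing and at least one, and $x/(e^x-1)$ is decreasing. Hence $\chi(x+b)\le\chi(x)+b\le(1+b)\chi(x)$.

Fix a proper nonempty set $A$ and put $x=\log(1/q(A))$. Since $\log(1/\pi_t(A))\le x+b$,
$$\log\frac1{\pi_t(A)}=\pi_t(A^c)\,\chi\Big(\log\frac1{\pi_t(A)}\Big)\le(1+b)\,\pi_t(A^c)\,\chi(x).$$
Sum over $t$, and use $\sum_t\pi_t(A^c)\le\Lambda q(A^c)$ and $q(A^c)\chi(x)=x$. ∎

### A.2 Conditional Law of the Unused Pool

**Lemma 9 (Law of the next response).** *Suppose that each $w_s$ is positive and determined by $\mathcal H_s$, and that $w_t=cU_t$. Then (4) holds.*

*Proof.* Condition on the users' own randomness. Fixing $X_{1:t-1}=x_{1:t-1}$ then fixes $\pi_{1:t}$ and $w_{1:t}$.

Fix distinct positions $i_1,\dots,i_{t-1}$ and a tuple $R\in\mathcal Y^n$. Consider the event that these positions are selected in this order, that they hold $x_{1:t-1}$, and that the other positions hold $R$. At step $s$, the unused responses are $x_s,\dots,x_{t-1}$ together with $R$. So the event has probability
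$$q^{\otimes n}(R)\prod_{s<t}\frac{q(x_s)\,w_s(x_s)}{a_s+w_s[R]}.$$
This expression does not depend on the positions. The conditional law of the unused tuple is therefore proportional to $q^{\otimes n}(R)\prod_{s<t}(a_s+w_s[R])^{-1}$, which depends only on the history.

Given $R$, the next response equals $y$ with probability $w_t(y)\,\#\{i:R_i=y\}/w_t[R]$. Average over $R$ and use the exchangeability of $\nu_c$. Up to a factor that does not depend on $y$, the result is
$$w_t(y)\,\nu_c(R_1=y)=\pi_t(y)\,c(y)\,r_c(y).\qquad∎$$

### A.3 Stability of the Unused Pool

We use the following inequality for nonnegative random variables $V_1,\dots,V_t$, which need not be independent:
$$\mathbb E\prod_s\frac1{1+V_s}\ \ge\ \exp\Big(-\sum_s\mathbb E\log(1+V_s)\Big)\ \ge\ \prod_s\frac1{1+\mathbb EV_s}.\tag{6}$$
Both steps are Jensen's inequality.

**Lemma 10 (Stability).** *Let $D=D(\pi_{1:t})$, $K\ge1$ and $\sigma\in(0,1)$. For each $s\le t$, let $a_s\ge0$, and let $w_s>0$ satisfy $\max_y(w_s/U_s)\le K\min_y(w_s/U_s)$. For nonempty tuples $R$, put*
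$$f(R):=\prod_{s=1}^t\frac1{a_s+w_s[R]},$$
*and let $\nu_m$ be the distribution on $\mathcal Y^m$ proportional to $f\,q^{\otimes m}$. If*
$$(1+K/\sigma)\,D\le(1-\sigma)\,m,\tag{7}$$
*then for all $s$ and $y$:*

*(a) $\mathbb E_{\nu_m}\big[1/U_s[R]\big]\le1/(\sigma m)$;*

*(b) $\nu_m(R_1=y)\ge\sigma\,q(y)$;*

*(c) $\nu_{m+1}(R_1=y)\le\exp\big(Kt/(\sigma m)\big)\,q(y)$.*

The offsets $a_s$ are arbitrary, which is why the lemma covers every history. The danger is that $f$ favors pools depleted of some responses, and that this depletion causes further depletion. We choose the depletion pattern that maximizes a penalized potential. Maximality bounds any further depletion, and this bound shows that the undepleted pattern is also a maximizer.

Passing to an extremal restriction is reminiscent of the spread argument of Alweiss et al. (2021). Writing a reciprocal normalizer as an exponential integral is standard for Luce choice models (Caron & Doucet, 2012).

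*Proof.* Multiplying $(a_s,w_s)$ by a positive constant changes none of the distributions. So we may assume $U_s\le w_s\le KU_s$.

For nonzero $z\in[0,1]^{\mathcal Y}$, define
$$q_z:=\frac{qz}{q(z)},\qquad F(z):=\mathbb E_{q_z^{\otimes m}}f,\qquad\mu_z:=\frac{f\,q_z^{\otimes m}}{F(z)}.$$
Thus $\mu_{\mathbf 1}=\nu_m$. Define the potential
$$J(z):=\log F(z)+\sum_s\log\frac1{\pi_s(z)}-(1-\sigma)\,m\log\frac1{q(z)}.$$
It is continuous away from $z=0$. By (5),
$$J(z)\le\log\max_{\mathcal Y^m}f-\big((1-\sigma)m-D\big)\log\frac1{q(z)}.$$
By (7), the right side tends to $-\infty$ as $z\to0$. Hence $J$ attains its maximum. In Steps 1–3, $z$ is any maximizer.

**Step 1: further depletion is unlikely.** Let $h\in(0,1]^{\mathcal Y}$. Since $q_zh=q_z(h)\,q_{zh}$,
$$\mathbb E_{\mu_z}\prod_ih(R_i)=q_z(h)^m\,\frac{F(zh)}{F(z)}.$$
Now use $J(zh)\le J(z)$ and $q(zh)/q(z)=q_z(h)$ to obtain
$$\mathbb E_{\mu_z}\prod_ih(R_i)\le q_z(h)^{\sigma m}\prod_s\frac{\pi_s(zh)}{\pi_s(z)}.\tag{8}$$
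Each factor in the last product is at most one.

**Step 2: an inverse moment bound.** Fix $s$. For $\tau\ge0$, put $h_\tau=e^{-\tau U_s}$ and $g(\tau)=q_z(h_\tau)$. Then $g(0)=1$, $g(\infty)=0$, and $-g'(\tau)=\pi_s(zh_\tau)/q(z)$. Keeping only the $s$-th factor of the product in (8) gives
$$\begin{aligned}\mathbb E_{\mu_z}\frac1{U_s[R]}&=\int_0^\infty\mathbb E_{\mu_z}\prod_ih_\tau(R_i)\,d\tau\\&\le\frac{q(z)}{\pi_s(z)}\int_0^\infty g^{\sigma m}\,(-g')\,d\tau\\&=\frac{q(z)}{(\sigma m+1)\,\pi_s(z)}\le\frac1{\sigma m\,\pi_s(z)}.\end{aligned}\tag{9}$$

**Step 3: the constant function $\mathbf 1$ is a maximizer.** Suppose $z\ne\mathbf 1$, and draw $R\sim q_z^{\otimes m}$. Independently for each position, with probability $1-q(z)$, replace its entry by a new draw from $q_{1-z}$. Since
$$q=q(z)\,q_z+(1-q(z))\,q_{1-z},$$
the resulting tuple $\widetilde R$ has law $q^{\otimes m}$.

Let $S$ be the possibly empty tuple of new draws. It is independent of $R$, and
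$$w_s[\widetilde R]\le w_s[R]+w_s[S],\qquad\mathbb E\,w_s[S]=m\,q\big((1-z)w_s\big)\le Km\,(1-\pi_s(z)).$$
Because $a_s+w_s[R]\ge U_s[R]$, the first inequality implies
$$f(\widetilde R)\ge f(R)\prod_s\Big(1+\frac{w_s[S]}{U_s[R]}\Big)^{-1}.$$
Take expectations and divide by $F(z)$. This changes the law of $R$ to $\mu_z$, while $S$ keeps its law and stays independent of $R$. By (6) and (9),
$$\frac{F(\mathbf 1)}{F(z)}\ge\prod_s\Big(1+\frac K\sigma\cdot\frac{1-\pi_s(z)}{\pi_s(z)}\Big)^{-1}\ge\prod_s\pi_s(z)^{K/\sigma}.$$
The last step uses $1+Lx\le(1+x)^L$ for $L\ge1$ and $x\ge0$. Therefore
$$J(z)-J(\mathbf 1)\le\Big(1+\frac K\sigma\Big)\sum_s\log\frac1{\pi_s(z)}-(1-\sigma)\,m\log\frac1{q(z)}\le0,$$
by (5) and (7). So $\mathbf 1$ is a maximizer, and (8) and (9) hold with $z=\mathbf 1$.

**Step 4: the conclusions.** Part (a) is (9) at $z=\mathbf 1$.

For (b), take $h=1-\xi\mathbf 1_{\{y\}}$ in (8). This gives $\mathbb E_{\nu_m}\prod_ih(R_i)\le(1-\xi q(y))^{\sigma m}$. Both sides equal one at $\xi=0$. Comparing their derivatives there, and using exchangeability, gives $m\,\nu_m(R_1=y)\ge\sigma m\,q(y)$.

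For (c), write $Z_k:=\mathbb E_{q^{\otimes k}}f$. Adding an entry to a tuple decreases $f$, so
$$\frac{\nu_{m+1}(R_1=y)}{q(y)}=\frac{\mathbb E_{R\sim q^{\otimes m}}f(y,R)}{Z_{m+1}}\le\frac{Z_m}{Z_{m+1}}.$$
Let $Y\sim q$ be independent of $R\sim\nu_m$. By (6), part (a) and $q(w_s)\le K$,
$$\frac{Z_{m+1}}{Z_m}=\mathbb E\prod_s\Big(1+\frac{w_s(Y)}{a_s+w_s[R]}\Big)^{-1}\ge\Big(1+\frac K{\sigma m}\Big)^{-t}\ge e^{-Kt/(\sigma m)}.\qquad∎$$

### A.4 Online Upper Bounds

*Proof of Theorem 2.* Put $m=M-t$, so that the unused pool has $n=m+1$ entries. By Lemma 8, $t\le D_t\le M/13$. Hence
$$m\ge\tfrac{12}{13}M\ge12D_t\ge12t.$$

(i) We use induction on $t$. Since $D_s\le D_t$ for $s<t$, the earlier corrections exist and belong to the box $\mathcal K:=[3/4,3/2]^{\mathcal Y}$.

For any $c\in\mathcal K$, the weights in (3) satisfy the hypothesis of Lemma 10 with $K=2$. Take $\sigma=2/3$. Condition (7) becomes $4D_t\le m/3$, which holds for $m$ and hence for $m+1$. Part (b) at $m+1$ and part (c) at $m$ give
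$$\frac23\le r_c(y)\le e^{3t/m}\le e^{1/4}<\frac43\qquad\text{for all }y.$$
Thus $c\mapsto1/r_c$ maps the compact convex set $\mathcal K$ into itself. The map is continuous by (3). Brouwer's fixed point theorem gives $c_t\in\mathcal K$ with $c_tr_{c_t}\equiv1$. By (4), the conditional law of $X_t$ is $\pi_t$.

(ii) Now $K=1$. Put $\kappa=D_t/m\le1/12$ and $\sigma=1-\frac52\kappa\ge\frac{19}{24}$. Since $1+1/\sigma\le5/2$, condition (7) holds for $m$ and $m+1$. Write $r$ for $r_c$ with $c\equiv1$. Lemma 10 and $t\le D_t$ give $\sigma\le r\le e^{\kappa/\sigma}$. Using $\log(1/\sigma)\le(1-\sigma)/\sigma$,
$$\log\frac{\max r}{\min r}\le\frac{7\kappa}{2\sigma}\le\frac72\cdot\frac{24}{19}\cdot\frac{13}{12}\cdot\frac{D_t}M<\frac{5D_t}M.$$
By (4), $\mathbb P(X_t=y\mid\mathcal H_t)/\pi_t(y)=r(y)/\pi_t(r)$. Since $\pi_t(r)$ lies between $\min r$ and $\max r$, the claim follows. ∎

*Proof of Corollary 3.* The range condition gives $e^{-B/\beta}\pi_0\le\pi^\star_{\theta_\ell}\le e^{B/\beta}\pi_0$. Hence $\pi^\star_{\theta_\ell}\ge e^{-2B/\beta}q$. Along every history, the quotas give $\sum_s\pi_s\le Tq$, so $\Lambda\le T$. Apply Proposition 1 and Theorem 2. ∎

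### A.5 Lower Bounds and Separations

*Proof of Theorem 4.* Fix a proper nonempty set $A$. Let $p=\pi_t(A)$, and let $\widehat p$ be the conditional probability that $X_t\in A$ after some history. Applying (1) on $A$ and on $A^c$ gives
$$\frac1{\widehat p}=1+\frac{1-\widehat p}{\widehat p}\ge1+e^{-2\epsilon}\,\frac{1-p}p\ge\Big(\frac1p\Big)^{e^{-2\epsilon}}.$$
The last step uses $(1+x)^\alpha\le1+\alpha x$ for $\alpha\in[0,1]$. If the pool lies in $A$, then all outputs do. By the chain rule,
$$q(A)^M\le\mathbb P(X_1,\dots,X_Q\in A)\le\prod_t\pi_t(A)^{e^{-2\epsilon}}.$$
Take logarithms and maximize over $A$. ∎

*Proof of Proposition 6.* Let $\pi_\ell$ be the $\ell$-th target and let $A_\ell=[N]\setminus\{\ell\}$. Then
$$\pi_\ell(A_\ell)=\frac{N-1}{e^b+N-1}\le Ne^{-b}\le e^{-b/2}.$$
If $q(\ell)\le1/2$, then $\log(1/q(A_\ell))\le2q(\ell)$. So the single request $\pi_\ell$ has $D(\pi_\ell)\ge b/(4q(\ell))$. Some $\ell$ has $q(\ell)\le1/N$, and Theorem 4 gives $M\ge bN/4$.

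By Theorem 4 again, a private block for $\pi_\ell$ needs at least $D(\pi_\ell)$ positions. At least $N-1$ indices have $q(\ell)\le1/2$. By the Cauchy–Schwarz inequality, the sum of $1/q(\ell)$ over those indices is at least $(N-1)^2$. This proves the second bound.

For uniform $q$, symmetry gives $\Lambda=N$, and $\pi_\ell\ge e^{-b}q$. Proposition 1 and Theorem 2 give the last claim. ∎

*Proof of Proposition 7.* Let $\mathcal Y=\{0,1,2,3\}$ and
$$q=\big(\tfrac12,\tfrac16,\tfrac16,\tfrac16\big),\qquad\pi_1=\big(\tfrac16,\tfrac5{18},\tfrac5{18},\tfrac5{18}\big).$$
For $j\in\{1,2,3\}$, the second request $\pi_2^{(j)}$ puts mass $3/4$ on $0$, mass $11/60$ on $j$, and mass $1/30$ on each of the other two responses.

*No online server exists.* A server can ignore pool positions, so it suffices to treat $M=3$. The joint law of the pool and $X_1$ does not depend on $j$. Exactness for the $j$-th sequence requires
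$$\mathbb P(X_1=0,\ j\text{ is in the pool})\ge\tfrac16\cdot\tfrac{11}{60}.$$
These three probabilities therefore sum to at least $11/120$.

When $X_1=0$, the pool contains at most two nonzero responses. With probability $1/8$ it contains none, and then $X_1=0$ is forced. So the sum is at most $2(\frac16-\frac18)=10/120$, a contradiction.

*An offline server exists.* Fix $j$, and group the responses into three classes: $0$, $J=\{j\}$, and the set $O$ of the other two responses. In units of $1/1080$, the law $\pi_1\otimes\pi_2^{(j)}$ gives the unordered pairs of classes the following masses.

| Pair | $00$ | $0J$ | $0O$ | $JJ$ | $JO$ | $OO$ |
|---|---|---|---|---|---|---|
| Mass | 135 | 258 | 462 | 55 | 130 | 40 |

The server looks only at the classes in its pool. It selects two distinct positions according to the next table, in the same units.

| Pool | Mass | Selected pair |
|---|---|---|
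| $000$ | 135 | $00$ |
| $00J$ | 135 | $0J$ |
| $00O$ | 270 | $0O$ |
| $0JJ$ | 45 | $0J$ (25), $JJ$ (20) |
| $0JO$ | 180 | $0J$ (98), $0O$ (12), $JO$ (70) |
| $0OO$ | 180 | $0O$ |
| $JJJ$ | 5 | $JJ$ |
| $JJO$ | 30 | $JJ$ |
| $JOO$ | 60 | $JO$ |
| $OOO$ | 40 | $OO$ |

The totals for each pair agree with the first table. The server then assigns the two positions to the two requests, using the conditional law of the ordered pair of classes given the unordered pair under $\pi_1\otimes\pi_2^{(j)}$.

Given all the classes, the pool entries of class $O$ are independent and uniform on $O$. Both targets are also uniform when conditioned on $O$. Hence $(X_1,X_2)\sim\pi_1\otimes\pi_2^{(j)}$. ∎
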